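\documentclass{article}
\usepackage{natbib,amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof}\ }{\hfill$\square$\medskip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Cost of Adding Nodes to a Dynamic Network Embedding\\ with Static Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how accurately a logistic embedding with time-varying senders and static receivers, the model of Wang, Cao and Pei, can describe a growing network in which nodes count as isolated until they arrive. We take a bounded static model of dimension $r$ with an intercept, and let an equal cohort of nodes join it at each of $n$ snapshots. Suppose first that $n$ is fixed, the static model is nondegenerate, and the embedding has dimension $R=r+d$ with $1\le d<N=n-1$. With logits of size $B$, the least mean squared error of the link probabilities then has exact order $(B^{-d}\log^NB)^{2/(N-d)}$. The penalized likelihood estimator, with an interpolating spline basis and normalized penalty $\lambda\to0$, has error of exact order $(\lambda^d\log^N(1/\lambda))^{2/(N+d)}$ whenever this dominates $\log M/M$, where $M$ is the number of nodes. With many snapshots, $R\ge2r$ and large $B\ge R$, the least error has order $1/(R\log B)$. Finally, fitting every probability to within a small constant in dimension $o(\log^2n)$ requires logits of size $\exp(n^{1-o(1)})$.
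\end{abstract}

\section{Introduction}

This work establishes matching lower and upper bounds for embedding a dynamic network whose population grows. \citet{wcp} model the log-odds of a link from node $j$ to node $k$ at time $t$ by $\langle\alpha_j(t),\beta_k\rangle$, with a sender curve $\alpha_j$ and a static receiver vector $\beta_k$ in $\mathbb R^R$. They treat a late arrival as a node that was there all along but had no links. Their Theorem~1 assumes bounded embeddings and gives the sender coefficients the rate $n^{-1/2}$ in the number of snapshots, plus a term linear in the penalties. We ask how much of this accuracy can carry over to the link probabilities once nodes do arrive.

A static receiver cannot switch itself on. The sender curves must keep a newcomer's logits very negative before its arrival and leave them almost undisturbed afterwards. One spare coordinate can do so, by subtracting $e^{\mu(\tau-t)}$ from the logits of a node that arrives at time $\tau$. Sharp transitions then need a large $\mu$, and hence enormous logits. The question is how dimension, logit size and accuracy trade against one another.

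Latent space models go back to \citet{hoff}, and the pairing of a static factor with a dynamic one also underlies the spectral embedding of \citet{gallagher}. Statistical guarantees for low-rank logistic models, such as those of \citet{davenport}, usually assume bounded logits. Expressiveness has been studied by \citet{seshadhri} and by \citet{chanpuriya}, who show that unrestricted logits reproduce any graph of bounded degree in bounded dimension. Our problem has both features: some probabilities must be driven to zero while the others stay calibrated.

The closest earlier work concerns matrices with a large diagonal and small entries on one side of it. \citet{indyk} bounded their rank from below. \citet{milo} sharpened the bound and showed it to be tight up to a constant factor in the rank, for bounded entries and a range of perturbation sizes. For the triangular matrix of ones, the rank of a uniform approximation with fixed accuracy is $\Omega(\log^2n)$ and $O(\log^3n)$ \citep{alsv,kmr}.

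Our first result is the exact order of the best error when $n$ is fixed (Theorem~\ref{thm:fixed}). Its lower bound reduces to a rank inequality of the known type. A constant factor in the rank would change the exponent, so the upper bound needs a new construction, which attains the exponent of that inequality for every size and rank. The second result is the exact order of the error of the estimator of \citet{wcp} when the penalty dominates the noise (Theorem~\ref{thm:est}). The third has constants free of $n$ and $R$, and gives the order $1/(R\log B)$ when snapshots are plentiful (Theorem~\ref{thm:many}). Its lower bound, unlike the rank bounds above, assumes only average control and allows some entries to be entirely wrong. The last result extends the $\log^2n$ lower bound to matrices whose large entries may lie anywhere between $1$ and $\exp(n^{1-\delta})$, for fixed $\delta>0$ (Theorem~\ref{thm:sup}). For entries of one sign this improves the $\log n$ dependence in \citet{milo}.

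Section~\ref{sec:method} sets out the network and the estimator. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:ants} evaluates the exponents for a study of realistic length, and Section~\ref{sec:end} discusses remedies and open questions.

\section{Method}\label{sec:method}

\subsection{Model Specification}

The network is observed at times $t_1<\dots<t_n$, with $n\ge2$. Its $M=nm$ nodes form $n$ cohorts of size $m$. Node $k$ belongs to cohort $\tau_k$ and is present from snapshot $\tau_k$ onwards. Nothing else changes over time. Given $a_j,b_k\in\mathbb R^r$, put $\eta^0_{jk}=\langle a_j,b_k\rangle$ and $\sigma(x)=1/(1+e^{-x})$. The links $A_{jk}(t_i)$ are independent Bernoulli variables with means
\[
p_{ijk}=\sigma(\eta^0_{jk})\,\mathbf 1\{\tau_j\le i,\ \tau_k\le i\}.
\]
We call $(i,j,k)$ \emph{present} if the indicator is one, and \emph{absent} otherwise. Reversing time turns every result below into one about deleting nodes.

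An embedding of dimension $R$ has logits $\eta_{ijk}=\langle\alpha_j(t_i),\beta_k\rangle$. The sender curves are arbitrary unless stated otherwise. Arranged with rows $(i,j)$ and columns $k$, the logits form a matrix of rank at most $R$. Define
\[
\Err(\eta)=\frac1{nM^2}\sum_{i,j,k}\{\sigma(\eta_{ijk})-p_{ijk}\}^2,\qquad
\|\eta\|^2=\frac1{nM^2}\sum_{i,j,k}\eta_{ijk}^2,\qquad
\mathcal E(R,B)=\inf_{\|\eta\|\le B}\Err(\eta),
\]
where the infimum runs over embeddings of dimension $R$. Let $\|\eta\|_\infty$ be the largest absolute logit, and let $\KL(\eta)$ be the average Kullback--Leibler divergence of the true Bernoulli laws relative to the fitted ones. Pinsker's inequality gives $2\Err\le\KL$. We prove the lower bounds on $\mathcal E$ for $\Err$ and $\|\eta\|$, and the upper bounds for $\KL$ and $\|\eta\|_\infty$. They therefore hold for either loss and either norm.

\subsection{Model Estimation}

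\citet{wcp} expand each coordinate of $\alpha_j$ in a spline basis $\phi_1,\dots,\phi_D$, with coefficients $\gamma_j\in\mathbb R^{RD}$. They maximize $\mathcal L-\Pen$, where $\mathcal L$ is the Bernoulli log-likelihood summed over all $(i,j,k)$ and
\[
\Pen=\lambda_{\alpha0}J_\alpha+\lambda_{\beta0}J_\beta+\lambda_{\alpha1}\sum_j\|\alpha_j\|_{L^2}^2+\lambda_{\alpha2}\sum_j\|\alpha_j''\|_{L^2}^2+\lambda_{\beta1}\sum_k\|\beta_k\|^2 .
\]
The five tuning parameters are nonnegative, and $J_\alpha,J_\beta$ are the optimal K-means costs of the senders and the receivers. Placing a center at the origin shows that $0\le J_\alpha\le\sum_j\|\alpha_j\|^2_{L^2}$ and $0\le J_\beta\le\sum_k\|\beta_k\|^2$. We need nothing else about these two terms.

\section{Theoretical Properties}\label{sec:theory}

Each result uses some of the following assumptions.
\begin{itemize}
\item[(A1)] All $a_j$ and $b_k$ have norm at most $K$, and the first coordinate of every $b_k$ is $1$.
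\item[(A2)] The $m\times m$ matrix $(\eta^0_{jk})$ on the first cohort has $r$-th singular value at least $\kappa m$, where $\kappa>0$.
\item[(A3)] The observation times and the basis are fixed. The $\phi_l$ are linearly independent, have square-integrable second derivatives, and can interpolate any values at $t_1,\dots,t_n$.
\item[(A4)] For some $\lambda>0$ we have $\lambda_{\alpha1},\lambda_{\beta1}\ge M\lambda$, and all five tuning parameters are at most $KM\lambda$.
\end{itemize}
For example, a block model with a nonsingular $r\times r$ logit matrix satisfies (A1) and (A2) in a suitable basis, provided each community makes up a fixed share of the first cohort.

Under (A1) we have $K\ge1$ and $|\eta^0_{jk}|\le K^2$. Set $\delta_0=e^{-K^2-1}/2$ and $C_0=2/\delta_0$. Present probabilities lie in $[2\delta_0,1-2\delta_0]$, and the logit function is $C_0$-Lipschitz on $[\delta_0,1-\delta_0]$. So if $|\sigma(\eta_{ijk})-p_{ijk}|\le\delta\le\delta_0$, then
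\begin{equation}\label{eq:invert}
|\eta_{ijk}-\eta^0_{jk}|\le C_0\delta\quad\text{(present)},\qquad
\eta_{ijk}\le\log(2\delta)\le\eta^0_{jk}-1\quad\text{(absent)}.
\end{equation}
Conversely, the divergence at one triple is at most
\begin{equation}\label{eq:kl}
(\eta_{ijk}-\eta^0_{jk})^2/8\quad\text{(present)},\qquad e^{\eta_{ijk}}\quad\text{(absent)}.
\end{equation}

\subsection{A Fixed Number of Snapshots}

The first lemma is a determinant form of the known rank bound, and we claim no novelty for it. See Lemma~4.3 of \citet{indyk} and inequality~(3) of \citet{milo}.

\begin{lemma}\label{lem:det}
Let $U$ be an $N\times N$ triangular matrix with all $|U_{ii}|\ge L>0$. If $\rank(U+E)\le d<N$, then
\[
L^N\le\|U\|_F^{\,d}\left(\frac{\|E\|_F^2}{N-d}\right)^{(N-d)/2}.
\]
\end{lemma}
\begin{proof}
The singular values of $U$ have product $|\det U|\ge L^N$. The largest $d$ are at most $\|U\|_F$. By the Eckart--Young theorem, the squares of the others sum to at most $\|E\|_F^2$. Apply the arithmetic--geometric mean inequality.
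\end{proof}

Thus a matrix of rank $d$ with diagonal at least $Q$, and entries bounded by one below it, has an entry of order at least $Q^{N/d}$ as $Q\to\infty$. The geometric matrix with entries $Q^{1+\lfloor(k-i)/d\rfloor}$ achieves $Q^{\lceil N/d\rceil}$. The next lemma removes the ceiling.

\begin{lemma}\label{lem:con}
For all integers $1\le d\le N$ and every $Q\ge1$, there is an $N\times N$ matrix $H$ of rank at most $d$ with
\[
|H_{ik}|\le1\quad(k<i),\qquad Q\le H_{ik}\le2Q^{N/d}\quad(k\ge i).
\]
\end{lemma}
Each dimension will serve exactly $N/d$ rows. A row that straddles two dimensions is shared between them, as in the wrap-around scheduling rule of \citet{mcnaughton}. Here the sharing works through an exact cancellation.

\medskip
\begin{proof}
Put $w=N/d$ and $i_u=\lfloor uw\rfloor+1$, so that $1=i_0<i_1<\dots<i_d=N+1$. Define $f_0,\dots,f_{d-1}\in\mathbb R^N$ recursively by
\[
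f_u(k)=\begin{cases}\min\{Q^{k-uw},Q^w\},&k\ge i_u,\\ -Q^{1-w}f_{u-1}(k),&k<i_u.\end{cases}
\]
The second case is empty for $u=0$. We claim that
\begin{equation}\label{eq:inv}
\max_{k\le l}|f_u(k)|\le Q^{l-uw}\qquad\text{whenever }i_u\le l\le N.
\end{equation}
For $k\ge i_u$ the bound is immediate. For $k<i_u$, apply \eqref{eq:inv} to $f_{u-1}$ with $l=i_u-1\ge i_{u-1}$. This gives $|f_u(k)|\le Q^{1-w}Q^{i_u-1-(u-1)w}=Q^{i_u-uw}$, and the claim follows by induction.

We choose every row of $H$ in the span of the $f_u$. Row $1$ is $f_0$, whose entries lie in $[Q,Q^w]$.

For $1\le u<d$, row $i_u$ is $f_u+Q^{1-w}f_{u-1}$. It vanishes at $k<i_u$. At $k\ge i_u>uw$ we have $f_{u-1}(k)=Q^w$, so the entry is $f_u(k)+Q\in[Q,2Q^w]$.

For $i_u<i<i_{u+1}$, row $i$ is $Q^{uw-i+1}f_u$. Its entries at $k<i$ are bounded by one, by \eqref{eq:inv} with $l=i-1$. Its entries at $k\ge i$ are at least $Q$ because $i\le(u+1)w$, and at most $Q^w$ because $i-1>uw$.
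\end{proof}

In the rest of this subsection $N=n-1$, $d=R-r$, and
\[
\Psi(\varepsilon)=\varepsilon^{-(N-d)/d}\log^{N/d}(1/\varepsilon).
\]
Constants may depend on $n,R,K,\kappa$ and, under (A3), on the times and the basis. They never depend on $M$.

\begin{theorem}\label{thm:fixed}
Assume (A1), (A2) and $1\le d<N$. For all sufficiently small $\varepsilon>0$:
\begin{itemize}
\item[(i)] every embedding of dimension $R$ with $\Err(\eta)\le\varepsilon^2$ has $\|\eta\|\ge c\Psi(\varepsilon)$;
\item[(ii)] some embedding of dimension $R$ has $\KL(\eta)\le C\varepsilon^2$ and $\|\eta\|_\infty\le C\Psi(\varepsilon)$.
\end{itemize}
Consequently, as $B\to\infty$,
\[
\mathcal E(R,B)\asymp\left(\frac{\log^NB}{B^d}\right)^{2/(N-d)}.
\]
\end{theorem}

\begin{proof}
(i) We first remove the $r$ dimensions that the static model occupies. Draw $j_1,\dots,j_r,k_1,\dots,k_r$ from the first cohort, and $v_l$ from cohort $l+1$ for $l=1,\dots,N$, all uniformly and independently. Let $X^0=(\eta^0_{j_uk_{u'}})_{u,u'\le r}$, and let $s_1,\dots,s_r$ be the nonzero singular values of the matrix in (A2). The Cauchy--Binet formula gives
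\[
\mathbb E(\det X^0)^2=(r!)^2m^{-2r}s_1^2\cdots s_r^2\ge\kappa^{2r}.
\]
Since $|\det X^0|\le r!K^{2r}$, the event $|\det X^0|\ge\kappa^r/2$ has probability at least some $c_1>0$.

Consider the submatrix of logits with rows $(n,j_1),\dots,(n,j_r),(1,j_1),\dots,(N,j_1)$ and columns $k_1,\dots,k_r,v_1,\dots,v_N$. Each entry is drawn uniformly from a fraction $n^{-3}$ of all triples. By Markov's inequality, with probability greater than $1-c_1$, all these entries have absolute value at most $C\|\eta\|$ and probability error at most $C\varepsilon$. Fix an outcome in both events.

Subtract the first row from each of the last $N$ rows, and write the result as
$\left(\begin{smallmatrix}X&Y\\Z&W\end{smallmatrix}\right)$ with $X$ of size $r\times r$. Every node is present at time $t_n$, and the first cohort is always present. So \eqref{eq:invert} gives
\[
X=X^0+O(\varepsilon),\quad Y=O(1),\quad Z=O(\varepsilon),\quad W_{il}=O(\varepsilon)\ \ (l<i),\quad W_{ii}\le\log\varepsilon+O(1).
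\]
For small $\varepsilon$, the matrix $X$ is invertible and $X^{-1}=O(1)$. The Schur complement $W-ZX^{-1}Y$ has rank at most $R-r=d$. It equals $U+E$, where $U$ is the upper triangle of $W$ including the diagonal, $\|U\|_F=O(\|\eta\|)$ and $\|E\|_F=O(\varepsilon)$. Lemma~\ref{lem:det} yields
\begin{equation}\label{eq:trade}
\log^N(1/\varepsilon)\le C\|\eta\|^d\varepsilon^{N-d},
\end{equation}
which is (i).

(ii) Let $L=2\log(1/\varepsilon)$, and take $H$ from Lemma~\ref{lem:con} with $Q=L/\varepsilon$. Extend it by a zero row $i=n$ and a zero column $k=0$. The entries of $\varepsilon H$ are $O(\Psi(\varepsilon))$. The singular value decomposition therefore gives $\varepsilon H_{ik}=\langle x_i,y_k\rangle$, with $x_i,y_k\in\mathbb R^d$ of squared norm $O(\Psi(\varepsilon))$. Set
\begin{equation}\label{eq:emb}
\beta_k=(b_k,y_{\tau_k-1}),\qquad
\alpha_j(t_i)=\begin{cases}(a_j,-x_i),&\tau_j\le i,\\(-L,0,\dots,0),&\tau_j>i.\end{cases}
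\end{equation}
Present triples have $|\eta_{ijk}-\eta^0_{jk}|\le\varepsilon$, and absent triples have $\eta_{ijk}\le K^2-L$. Now \eqref{eq:kl} gives (ii). The last statement follows by inverting $\Psi$.
\end{proof}

\begin{remark}
The behavior changes at both ends of the range of $d$. For $d=0$, inequality \eqref{eq:trade} keeps the error away from zero whatever the logits. For $d\ge N$, we may replace $\varepsilon H$ by $L\mathbf 1\{k\ge i\}$, and the error is exponentially small in $B$.
\end{remark}

The penalties limit the size of the logits. They thereby determine the accuracy of the estimator.

\begin{theorem}\label{thm:est}
Assume (A1)--(A4) and $1\le d<N$, and put
\[
\rho=\{\lambda^d\log^N(1/\lambda)\}^{1/(N+d)}.
\]
Let $M\to\infty$ with $\lambda\to0$ and $\rho^2M/\log M\to\infty$. With probability tending to one, every global maximizer of $\mathcal L-\Pen$ satisfies
\[
c\rho^2\le\Err(\hat\eta)\le C\rho^2 .
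\]
\end{theorem}
The sampling error is handled by the standard likelihood-ratio argument of \citet{barron}.

\medskip
\begin{proof}
Let $S=M^{-1}\sum_j(\|\gamma_j\|^2+\|\beta_j\|^2)$. By (A3), (A4) and the Cauchy--Schwarz inequality,
\[
c\lambda S\le\Pen/(nM^2)\le C\lambda S,\qquad\|\eta\|\le CS.
\]
Since $\log(1/\rho)\asymp\log(1/\lambda)$, we also have $\lambda\Psi(\rho)\asymp\rho^2$. Let $\mathcal L^*$ be the log-likelihood of the true probabilities, and put $\ell(\eta)=\{\mathcal L^*-\mathcal L(\eta)\}/(nM^2)$. Then $\mathbb E\ell(\eta)=\KL(\eta)$.

Let $\bar\eta$ be the embedding \eqref{eq:emb} with $\varepsilon=\rho$, interpolated in the basis by a fixed linear map. It has $S\le C\Psi(\rho)$, because $L^2=O(\Psi(\rho))$. The variable $\ell(\bar\eta)$ has mean $O(\rho^2)$. Absent links are deterministic, so its variance is at most $\rho^2/(nM^2)=o(\rho^4)$. By Chebyshev's inequality and optimality, with probability tending to one,
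\begin{equation}\label{eq:basic}
\ell(\hat\eta)+c\lambda\hat S\le C\rho^2 .
\end{equation}
We have $\ell\ge-C$ almost surely, since $\mathcal L\le0$ and $\mathcal L^*\ge-CnM^2$. The condition on $\rho$ implies $\lambda\ge M^{-C}$. Hence $\hat S\le M^{C'}$.

For a fixed $\eta$, write $q=\sigma(\eta)$. The inequality $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}$ and independence give
\[
\mathbb E\exp\{-nM^2\ell(\eta)/2\}\le\exp\{-nM^2\Err(\eta)/2\}.
\]
Therefore $\mathbb P\{\ell(\eta)\le\Err(\eta)-x\}\le e^{-nM^2x/2}$. The set $\{S\le M^{C'}\}$ is a ball of polynomial radius in dimension $MR(D+1)$. On it, $\ell$ and $\Err$ have Lipschitz constants polynomial in $M$, so a net of $e^{CM\log M}$ points approximates both to within $1/M$. By a union bound, $\ell\ge\Err-C\log M/M$ throughout the ball with probability tending to one. Then \eqref{eq:basic} becomes
\[
\Err(\hat\eta)+c\lambda\hat S\le C\rho^2.
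\]
This proves the upper bound. It also shows that $\|\hat\eta\|\le C\rho^2/\lambda\le C'\Psi(\rho)$. Since $\Psi(\delta\rho)\ge\delta^{-(N-d)/d}\Psi(\rho)$ for $\delta<1$, Theorem~\ref{thm:fixed}(i) excludes $\Err(\hat\eta)\le\delta^2\rho^2$ for a small enough constant $\delta$.
\end{proof}

\begin{remark}
Fixed positive tuning parameters correspond to $\lambda\asymp1/M$, which satisfies the hypotheses. The error then has order $M^{-2d/(N+d)}(\log M)^{2N/(N+d)}$. If all nodes were present throughout, the same proof with $\bar\eta=\eta^0$ would give $O(\log M/M)$. Arrivals alone thus cost a power of $M$.
\end{remark}

\subsection{Many Snapshots}

From now on, constants depend only on $K$ unless stated otherwise.

\begin{theorem}\label{thm:many}
Assume (A1), $1\le R\le n/32$ and $B\ge\max\{R,3K^2\}$. Then
\[
\mathcal E(R,B)\ge\frac{c}{n(B^{320R/n}-1)},\qquad\text{and, if }R>r,\qquad
\mathcal E(R,B)\le\frac{C}{n(B^{(R-r)/(4n)}-1)}.
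\]
In particular, if also $R\ge2r$ and $n\ge R\log B$, then $\mathcal E(R,B)\asymp1/(R\log B)$.
\end{theorem}
A bounded loss says nothing about a logit whose fitted probability is badly wrong. We therefore sample a submatrix so small that all such entries can be deleted.

\medskip
\begin{proof}
\emph{Lower bound.} Let $\|\eta\|\le B$. Put $x=R\log B$, $s=\min\{\lceil8x\rceil,\lfloor n/4\rfloor\}$ and $g=\lfloor n/(4s)\rfloor$. Then $4(R+1)\le s\le9x\le9B^2$ and $g\ge n/(8s)$.

Split the last $2sg$ indices of $\{1,\dots,n\}$ into consecutive blocks $I_1,J_1,\dots,I_s,J_s$ of length $g$. Draw, uniformly and independently, a sender $j$ with $\tau_j\le\lceil n/2\rceil$, times $i_u\in I_u$, and receivers $k_v$ with $\tau_{k_v}\in J_v$. The triple $(i_u,j,k_v)$ is absent exactly when $v\ge u$. It is uniform on a set of at least $g^2M^2/(2n)\ge nM^2/(128s^2)$ triples, and these $s^2$ sets are disjoint. Write $e_{uv}$ for its probability error. By Markov's inequality, some outcome has
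\[
\sum_{u,v}e_{uv}^2\le400s^2\Err(\eta),\qquad\sum_{u,v}\eta_{i_ujk_v}^2\le400s^2B^2 .
\]
We claim that
\begin{equation}\label{eq:s}
\Err(\eta)\ge cs^{-1}e^{-64x/s}.
\end{equation}
We may assume $\Err(\eta)\le\delta_0^2/(1600s)$. Then at most $s/4$ pairs have $|e_{uv}|>\delta_0$. For each such pair, delete both row $u$ and column $u$. This leaves $s'\ge3s/4$ indices.

On these indices, the matrix $W_{uv}=\eta_{i_ujk_v}-\eta^0_{jk_v}$ has rank at most $R+1$. Let $U$ be its upper triangle including the diagonal, and let $E=W-U$. By \eqref{eq:invert} and the choice of outcome,
\[
|U_{uu}|\ge1,\qquad\|E\|_F^2\le400C_0^2s^2\Err(\eta),\qquad\|U\|_F\le21sB\le B^8 .
\]
Since $s'-R-1\ge s/2$, Lemma~\ref{lem:det} gives $\|E\|_F^2\ge(s/2)B^{-32(R+1)/s}$. This proves \eqref{eq:s}.

If $s=\lceil8x\rceil$, then \eqref{eq:s} gives $\Err\ge c/x$, and $x\le n(e^{320x/n}-1)$. Otherwise $n/5\le s\le n/4$ and $x/n\ge1/45$. In that case $\Err\ge cn^{-1}e^{-320x/n}\ge c/\{2n(e^{320x/n}-1)\}$.

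\emph{Upper bound.} Let $d=R-r$, $g=\lceil n/d\rceil$ and $\mu=(\log B)/(2g)$, so that $\mu\ge d\log B/(4n)$. Split the snapshots into at most $d$ consecutive windows of length at most $g$. For $i$ in the window that starts at index $z$, put
\[
H_{i\tau}=e^{-\mu(i-z+1/2)}\min\{e^{\mu(\tau-z)},B/2\},\qquad\tau=1,\dots,n.
\]
Rows in the same window are proportional, so $\rank H\le d$. As in \eqref{eq:emb}, there is an embedding of dimension $R$ with $\eta_{ijk}=\eta^0_{jk}-H_{i\tau_k}$ when $\tau_j\le i$, and $\eta_{ijk}=-B$ otherwise. It has $\|\eta\|_\infty\le B$.

For $u\ge0$ we have $0<H_{i,i-u}\le e^{-\mu(u+1/2)}$ and $H_{i,i+1+u}\ge\min\{e^{\mu(u+1/2)},\sqrt B/2\}$. Each cohort carries weight $1/n$. Using \eqref{eq:kl}, $e^{-y}\le y^{-2}$ and $e^{-\sqrt B/2}\le CB^{-2}$, we get
\[
\KL(\eta)\le\frac Cn\sum_{u\ge0}e^{-\mu(2u+1)}+\frac C{B^2}\le\frac C{n(B^{d/(4n)}-1)}+\frac C{B^2}.
\]
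By convexity, $n(B^{d/(4n)}-1)\le d(B^{1/4}-1)\le B^2$. So the first term absorbs the second.
\end{proof}

\begin{corollary}\label{cor:log}
Assume (A1) and $R\le n/(32\log n)$. Let $\Gamma$ satisfy $n^{-1}\sum_if(t_i)^2\le\Gamma\|f\|_{L^2}^2$ on the spline space. Suppose that $M$, $\Gamma$, $1/\lambda_{\alpha1}$ and $1/\lambda_{\beta1}$ are at most $n^A$, for a fixed $A>0$. For large $n$ and every data set, any fit whose penalized likelihood is at least that of the zero embedding has
\[
\Err(\hat\eta)\ge\frac{c(A,K)}{R\log n}.
\]
\end{corollary}
\begin{proof}
The zero embedding has objective $-nM^2\log2$, and $\mathcal L\le0$. So the fit has $\Pen\le nM^2$. The Cauchy--Schwarz inequality gives $\|\hat\eta\|^2\le\Gamma n^2M^2/(\lambda_{\alpha1}\lambda_{\beta1})$. Apply Theorem~\ref{thm:many} with $B=n^{1+5A/2}$.
\end{proof}

\begin{remark}
This does not contradict Theorem~1 of \citet{wcp}, which concerns convergence to coefficients within the model. It shows that, in fixed dimension and with polynomial tuning, the link probabilities of the growing network admit no polynomial rate at all.
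\end{remark}

\subsection{Uniform Accuracy}

An average loss tolerates errors near each arrival. If every probability must be accurate, huge logits remain necessary even as the dimension grows.

\begin{theorem}\label{thm:sup}
Assume (A1), $0<\varepsilon\le1/(2C_0)$ and $B\ge1$. If an embedding of dimension $R$ has $\|\eta\|_\infty\le B$ and $|\sigma(\eta_{ijk})-p_{ijk}|\le\varepsilon$ for all triples, then
\[
\log(nB/\varepsilon)\ge\frac{cn}{R}\exp(-C\varepsilon\sqrt R).
\]
For fixed $\varepsilon$ and $R=o(\log^2n)$, this forces $B\ge\exp(n^{1-o(1)})$.
\end{theorem}
We use the geometrically weighted determinant of \citet{milo} to find a window in which the factors are well scaled. There we apply Hilbert's inequality, as in the classical lower bound for triangular truncation \citep{kp}. For vectors $x_i,y_k$ indexed by integers, it states that
\[
\Big|\sum_{i\ne k}\frac{\langle x_i,y_k\rangle}{k-i}\Big|\le\pi\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_k\|y_k\|^2\Big)^{1/2}.
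\]

\begin{proof}
Fix a sender $j$ in the first cohort and a receiver $v_k$ in each cohort $k$. Put $W_{ik}=\eta^0_{jv_k}-\eta_{ijv_k}$ and $\delta=C_0\varepsilon\le1/2$. By \eqref{eq:invert}, $|W_{ik}|\le\delta$ for $k\le i$ and $W_{ik}\ge1$ for $k>i$. Let $q=\rank W\le R+1$. Write $W_{ik}=\langle x_i,y_k\rangle$ in $\mathbb R^q$ with $\sum_ky_ky_k^\top=I$. Then $\|x_i\|^2=\sum_kW_{ik}^2\le n(B+K^2)^2$. Set
\[
\omega=\frac{\delta^2}{n(B+K^2)^2},\qquad\Lambda=\lceil\log(2/\omega)\rceil,\qquad\theta=\Lambda/n,\qquad g=\Big\lfloor\frac n{2q\Lambda}\Big\rfloor .
\]
We have $\Lambda\le C\log(nB/\varepsilon)$ and $n<2q\Lambda(g+1)$. So it suffices to prove $\log g\le1+8\pi\delta\sqrt q$ when $g\ge1$. In that case $\theta\le1/2$ and $1/\theta\le4qg$.

Let $V_i=\omega I+\sum_{k\le i}e^{\theta k}y_ky_k^\top$. Since $V_n\preceq2e^\Lambda I$, we have $\log(\det V_n/\det V_0)\le2q\Lambda$. Among the first $2q\Lambda$ consecutive blocks of length $g$, some block $J=\{s+1,\dots,s+g\}$ therefore has $\det V_{s+g}\le e\det V_s$. Because $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$,
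\[
\sum_{k\in J}\|V_s^{-1/2}y_k\|^2\le2e^{-\theta s}.
\]
For $i\in J$, all entries $W_{ik}$ with $k\le s$ are small, so
\[
\|V_s^{1/2}x_i\|^2=\omega\|x_i\|^2+\sum_{k\le s}e^{\theta k}W_{ik}^2\le\delta^2\sum_{k=0}^se^{\theta k}\le\frac{2\delta^2e^{\theta s}}\theta .
\]
Apply Hilbert's inequality to these rescaled vectors:
\[
\frac g2(\log g-1)\le(1-\delta)\sum_{u=1}^{g-1}\frac{g-u}u\le\sum_{\substack{i,k\in J\\ i\ne k}}\frac{W_{ik}}{k-i}\le2\pi\delta\sqrt{g/\theta}\le4\pi\delta g\sqrt q .
\]
This is the required bound.
\end{proof}

\begin{remark}
For fixed $\varepsilon$, dimension $r+O(\log^3n)$ suffices with bounded logits. Put $L=K^2+1+\log(1/\varepsilon)$. The triangular matrix of ones has a uniform $(\varepsilon/L)$-approximation of rank $O(\log^3n)$ \citep{alsv,kmr}. Use $L$ times that approximation in place of $\varepsilon H$ in \eqref{eq:emb}. The logits needed thus fall from $\exp(n^{1-o(1)})$ to a constant as the dimension rises from $o(\log^2n)$ to $r+O(\log^3n)$.
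\end{remark}

\section{Exponents at the Scale of the Ant Colony Study}\label{sec:ants}

The application in \citet{wcp} has $41$ daily snapshots, four social groups and $R=6$. As an illustration, take $n=41$ and $r=4$, and suppose that one cohort joins each day. We do not suggest that the colonies followed this design, and no data are analyzed here. Up to logarithmic factors, Theorems~\ref{thm:fixed} and~\ref{thm:est} give the following asymptotic orders.

\begin{center}
\begin{tabular}{l|c|c|c|c}
\hline
Embedding dimension $R$ & 5 & 6 & 10 & 24\\
\hline
Logit size needed for error $\varepsilon^2$ & $\varepsilon^{-39}$ & $\varepsilon^{-19}$ & $\varepsilon^{-17/3}$ & $\varepsilon^{-1}$\\
Error of the penalized estimator & $\lambda^{2/41}$ & $\lambda^{2/21}$ & $\lambda^{6/23}$ & $\lambda^{2/3}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions and Discussion}\label{sec:end}

We have determined what it costs to encode arrivals through static receivers. With few snapshots the error is a power of the logit size, and the exponent depends only on the numbers of arrival times and spare dimensions. With many snapshots the error decays only logarithmically. No choice of sender basis or clustering penalty avoids these approximation bounds.

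The cost disappears when the model is changed. If receivers may vary in time, one extra receiver coordinate that vanishes after arrival makes the error exponentially small in $B$. If arrival times are known, absent pairs can be left out of the likelihood and assigned probability zero, and dimension $r$ represents the rest exactly.

We have not found the leading constant in Theorem~\ref{thm:many}, the exact exponent when arrivals and departures occur together, or the dimension at which the transition following Theorem~\ref{thm:sup} takes place.

\end{document}
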